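# Critical Residual Tolerances of the Relaxed Cutting Plane Method for Quadratic Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the relaxed cutting plane method when all cuts are kept and each subproblem is accepted on its duality gap and relative Euclidean residuals, with tolerance $\Delta$. Any constraint violated by more than $\delta$ may be added. For a fixed number $n\ge2$ of variables, bounded iterates and small $\delta$, we show that the largest $\Delta$ that guarantees finitely many cuts has order $\delta^{(n+5)/4}\sqrt{\log(1/\delta)}$. The worst case is taken over problems and over all points that pass the tests. Under Slater's condition, matching bounds are also given for most violated cuts, for strictly convex objectives with an arbitrary initial set ($n\ge3$), and for uniformly strongly convex objectives with one initial constraint and unrestricted $n$.

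# 1 Introduction

We are concerned with the problem

$$
(QSIP)\qquad \min\ P(x)=c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad \psi(t,x):=g(t)-f(t)^Tx\le0\ \ \forall t\in T,\qquad x\ge0 .
$$

Here $x\in\mathbb R^n$, $Q$ is symmetric positive semidefinite, $T$ is a compact metric space, and $f,g$ are continuous. We assume that the problem is feasible and fix $M\ge1$ with $\|f(t)\|,|g(t)|\le M$ on $T$. *Slater's condition* means that $\psi(t,z)\le-\sigma$ on $T$ for some $z\ge0$ and $\sigma>0$.

A cutting plane method replaces $T$ by a finite list $t_1,\dots,t_k$. Let $F_k$ have rows $f(t_i)^T$ and let $b_k$ have entries $g(t_i)$. The subproblem and its dual are

$$
\min\{P(x):F_kx\ge b_k,\ x\ge0\},\qquad \max\{b_k^Ty-\tfrac12x^TQx: F_k^Ty\le\nabla P(x),\ y\ge0\}.
$$

Fang, Lin and Wu [3] relax this method in several ways. The new cut may be any constraint violated by more than $\delta$, and the subproblem is solved only to a tolerance $\Delta$, possibly at an infeasible point. Their analysis weights infeasibility by multipliers. Their implementation [3, Section 4] keeps all cuts and uses instead a residual test of the form $\|Ax-b\|<\Delta(1+\|b\|)$, for which they prove no result. Tests of this form remain in use, for example in [1].

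This test weakens as cuts are added, because $\|b_k\|$ can grow like $\sqrt k$. It then controls only the mean square violation, and old cuts can eventually be ignored. We ask how small $\Delta$ must be to rule out infinitely many cuts.

Earlier analyses require the subproblem solutions to be feasible. Oustry and Cerulli [7] obtain an $O(1/k)$ rate for strongly convex objectives with exact subproblems and inexact separation. Schmid and Poursanidis [9] allow feasible approximate solutions with summable errors. In mixed-integer programming, Tamm and Kronqvist [10] show that inexact subproblem solutions can make outer approximation fail. We know of no earlier threshold for the residual test.

Write $L=\log(1/\delta)$. Table 1 lists our results for small $\delta$. In each row, a sufficiently small multiple of the critical tolerance guarantees finitely many cuts, and a sufficiently large multiple allows infinitely many on some problem of the class. The last three rows assume Slater's condition.

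Table 1: Critical tolerances

| objective | $n$ | cut | initial list | critical $\Delta$ | Theorem |
|---|---|---|---|---|---|
| convex, iterates bounded | fixed, $\ge2$ | any | one row, or any | $\delta^{(n+5)/4}\sqrt L$ | 3.1 |
| convex, iterates bounded | fixed, $\ge2$ | most violated | one row, or any | $\delta^{(n+3)/4}$ | 3.2 |
| $Q\succ0$ | fixed, $\ge3$ | any | any finite list | $\delta^{(n+4)/4}\sqrt L$ | 4.1 |
| $Q\succeq\lambda I$, uniform data bounds | unrestricted | any | one row | $\delta^3$ | 4.2 |

These results describe what the tests guarantee for an arbitrary solution engine. A particular code may never return the points in our examples.

Several ideas come from elsewhere. Counting new large errors under a budget on past squared errors is the eluder argument of Russo and Van Roy [8]. Packings of spherical caps give the lower bounds for Kelley's method in [6] and for rectified linear functions in [4, Theorem 7]. Working on an enlarged convex body goes back to Dudley [2], and Manselli and Pucci [5] used the size of the remaining trajectory as a potential. The new feature here is a budget that grows linearly with the number of cuts. It produces the thresholds, and the factor $\sqrt L$ needs an additional argument on each side.

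Section 2 states the scheme and the technical lemmas, and answers a question on output accuracy left open in [3, Section 3]. Section 3 treats convex objectives, Section 4 treats positive definite $Q$, and Section 5 concludes.

# 2 Relaxation Scheme and Technical Lemmas

We number each iteration by its number of rows.

**Relaxation Scheme with Residual Tests**

Step 0: Choose $t_1,\dots,t_{k_0}\in T$ and $\delta,\Delta>0$. Set $k=k_0$.

Step 1: Find $x^k\ge0$ and $y^k\ge0$ such that, with $D_k=b_k^Ty^k-\frac12(x^k)^TQx^k$,

$$\|(b_k-F_kx^k)_+\|<\Delta(1+\|b_k\|),\tag{1}$$

$$\|(F_k^Ty^k-\nabla P(x^k))_+\|<\Delta(1+\|c\|),\tag{2}$$

$$0\le P(x^k)-D_k<\Delta.\tag{3}$$

Step 2: Look for $t\in T$ with $\psi(t,x^k)>\delta$. If there is none and $\Delta<\delta$, output $x^k$. If there is one, and either $k=k_0$ or $D_k\ge D_{k-1}$, append it as $t_{k+1}$ and increase $k$ by one. In all other cases reduce $\Delta$. Return to Step 1.

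Tests (1) and (2) are those of [3, Section 4], with the nonnegative slack variables chosen to minimize the residuals. In [3], $k_0=1$. A selected row is appended even if it is already in the list, but our examples never select the same $t$ twice.

A *$\Delta$-run* is a sequence of iterations $k=k_0,\dots,N$, possibly infinite, in which (1)–(3) hold, $D_k$ is nondecreasing, and each iteration appends a cut. Thus we count cuts, and not repetitions of Step 1 at a fixed $k$. A $\Delta$-run is also a run for any larger tolerance, and its tail is a $\Delta$-run with a larger $k_0$. An infinite $\Delta$-run is an execution that never stops and never reduces $\Delta$.

All our infinite runs satisfy the two hypotheses of [3, Theorem 2.2]:

(A1) the iterates are bounded;

(A2) the multiplier of the newest row is bounded away from zero along the run.

Below, $C$ denotes a sufficiently large constant, independent of $\delta$, $\Delta$ and $k_0$, whose value may change from line to line. Put $\psi_k(x)=\psi(t_{k+1},x)$. Then $\psi_k(x^k)>\delta$, and $\psi_k$ is nonconstant because the problem is feasible. Since $1+\|b_k\|\le2M\sqrt k$, test (1) gives

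$$
\#\{i\in[k_0,k):\psi_i(x^k)\ge s\}\le 4M^2\Delta^2k/s^2\qquad(s>0).\tag{4}
$$

**Lemma 2.1** *If (2) and (3) hold, then for every $w\ge0$,*

$$
\nabla P(x^k)^T(w-x^k)\ge (y^k)^T(F_kw-b_k)-\Delta\big(1+(1+\|c\|)\|w\|\big).\tag{5}
$$

*If also $Q\succeq\lambda I$ with $\lambda>0$, Slater's condition holds and $\Delta\le1$, then $\|x^k\|$, $\|y^k\|_1$ and $|P(x^k)|$ are bounded in terms of $\lambda,\sigma,\|Q\|,\|c\|,\|z\|$ alone.*

**Proof**: Test (3) gives $\nabla P(x^k)^Tx^k<b_k^Ty^k+\Delta$. Test (2) gives $\nabla P(x^k)^Tw\ge(y^k)^TF_kw-\Delta(1+\|c\|)\|w\|$. Subtracting proves (5). With $w=z$ we obtain

$$
P(x^k)+\tfrac\lambda2\|z-x^k\|^2+\sigma\|y^k\|_1\le P(z)+1+(1+\|c\|)\|z\|.
$$

The bounds follow because $P\ge-\|c\|^2/(2\lambda)$. ∎

**Proposition 2.2** *Suppose that $(QSIP)$ has an optimal solution $x^*$ and satisfies Slater's condition. Then any output $x^k$ satisfies*

$$
-\frac\delta\sigma\big(P(z)-P(x^*)\big)\le P(x^k)-P(x^*)\le\Delta\big(1+(1+\|c\|)\|x^*\|\big).
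$$

**Proof**: The upper bound follows from convexity and (5) with $w=x^*$. The point $(\sigma x^k+\delta z)/(\sigma+\delta)$ is feasible, so $(\sigma+\delta)P(x^*)\le\sigma P(x^k)+\delta P(z)$. ∎

The end of [3, Section 3] leaves open whether such a bound holds under the multiplier-weighted tests (27)–(30) of that paper. It does not. Minimize $\frac12\|x\|^2$ subject to $x_1+x_2\ge2-t$ for $t\in[0,1]$ and $x\ge0$. Take $t_1=0$, $\Delta<\delta\le1$, $x^1=(2,\Delta/2)$ and $y^1=2$. The point $x^1$ is feasible, the gap is $\Delta^2/4$, and the weighted dual infeasibility is $(2-\Delta/2)\Delta/2<\Delta$. The remaining tests concern adjacent iterations, of which there are none. That scheme therefore stops with a value above $2$, although the optimum is $1$.

Thus the residual tests do certify the output, and the remaining question is whether an output is reached. Let $B$ be the closed unit ball. For a unit vector $\nu$ and $0<\eta<1$, define the cap

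$$\Gamma=\{w\in B:\nu^Tw\ge1-\eta\}.$$

It contains a cylinder of height $\eta/2$ and radius $\sqrt{\eta/2}$, and it lies within distance $\sqrt{2\eta}$ of $\nu$. Hence, for some $\omega=\omega(n)\in(0,1]$,

$$
\operatorname{vol}\Gamma\ge\omega\eta^{(n+1)/2},\qquad \operatorname{diam}\Gamma\le2\sqrt{2\eta}.\tag{6}
$$

If $\ell$ is affine with gradient $a\nu$, where $0<a\le1$, then

$$
(x+\Gamma)\cap(x'+B)\ne\emptyset\quad\Longrightarrow\quad \ell(x')\ge\ell(x)-\eta.\tag{7}
$$

Indeed, $x+w=x'+w'$ gives $\nu^T(x'-x)=\nu^T(w-w')\ge-\eta$.

**Lemma 2.3** *Let $n\ge2$, $0<\eta<1$, $\theta>0$ and $0<v\le\eta^{n/2}$. For $k_0\le k\le N$, let $X_k\subset RB$ be nonempty and compact, and let $\ell_k$ be affine with $0<\|\nabla\ell_k\|\le1$. Let $\Gamma_k$ be the cap in the direction of $\nabla\ell_k$. Assume that, for every $k$,*

*(C1) $\ell_k\ge3\eta$ on $X_k$,*

*(C2) at most $\theta k$ indices $i\in[k_0,k)$ satisfy $\max_{X_k}\ell_i\ge\eta$,*

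*(C3) $\operatorname{vol}(X_k+\Gamma_k)\ge v$.*

*Put $q=\theta/v$. There is $C=C(n,R)$ such that*

*(a) $N-k_0+1\le C(1/v+qN)$;*

*(b) if $\eta\le e^{-C(1+q)}$, then $N\le e^{C(1+q)}\max(k_0,1/v)$.*

**Proof**: Put $G_i=X_i+\Gamma_i$. By (C1) and (7),

$$
G_i\cap(X_j+B)\neq\emptyset\quad\Longrightarrow\quad\max_{X_j}\ell_i\ge2\eta.\tag{8}
$$

A point belongs to at most $1+\theta k$ of the sets $G_i$ with $i\le k$. To see this, apply (8) and (C2) with $j$ the largest index among the sets containing it. All the $G_i$ lie in $(R+1)B$, so comparing volumes proves (a).

For (b), fix an integer $m\ge k_0$ with $2m\le N$, and put $Y=\bigcup_{j=2m}^NX_j$. Call $i\in[m,2m)$ *revisited* if $\max_Y\ell_i\ge2\eta$. We first bound the number of such indices.

For each revisited $i$, choose a maximizer $p_i$ of $\ell_i$ on $Y$. The cap $p_i+\Gamma_i$ lies in $\operatorname{conv}Y+B$ and misses the interior of $\operatorname{conv}Y+(1-\eta)B$. By Steiner's formula, this shell has volume at most $C\eta$.

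Suppose that a point lies in several of these caps. Fix one of them, $p_{i'}+\Gamma_{i'}$, with $p_{i'}\in X_j$ and $j\ge2m$. By (7), every index $i$ involved satisfies $\ell_i(p_{i'})\ge\eta$. By (C2), there are at most $\theta N$ of them. Using (6) and $\theta\le q\eta^{n/2}$, the number of revisited indices is therefore at most

$$
\frac{C\eta\,\theta N}{\omega\eta^{(n+1)/2}}\le C_1q\sqrt\eta\,N .
$$

Now let $m\ge m_0:=\lceil\max(k_0,\,1/v,\,2C_1q\sqrt\eta N)\rceil$ and put $U_m=\bigcup_{j=m}^N(X_j+B)$. At least $m/2$ indices in $[m,2m)$ are not revisited. By (8), their sets $G_i$ lie in $U_m\setminus U_{2m}$. Hence

$$
\operatorname{vol}U_m-\operatorname{vol}U_{2m}\ge\frac{mv/2}{1+2\theta m}\ge\frac1{2+4q}.
$$

If $2^Jm_0\le N$, summing over $m=m_0,2m_0,\dots,2^{J-1}m_0$ gives $J\le(2+4q)\operatorname{vol}((R+1)B)$. It follows that

$$
N\le e^{C_2(1+q)}\max(k_0,\,1/v,\,2C_1q\sqrt\eta N).
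$$

For large $C$, the hypothesis of (b) implies $2C_1q\sqrt\eta\,e^{C_2(1+q)}<1$. The third term then cannot attain the maximum. ∎

# 3 Critical Tolerance of the Scheme

Let $S_+$ be the set of nonnegative unit vectors in $\mathbb R^n$. Both examples in this section use the same problem:

$$
P=0,\qquad \nu^Tx\le r\quad\forall(\nu,r)\in T=S_+\times[1,2],\qquad x\ge0.\tag{9}
$$

Here $f=-\nu$ and $g=-r$, so $\|b_k\|^2\ge k$. The origin is a Slater point.

We always give the last row $(\nu,r)$ the multiplier $\Delta/(2r)$ and all other rows the multiplier zero. Then $F_k^Ty^k\le0$ and $D_k=-\Delta/2$. Thus (2), (3), (A2) and the monotonicity of $D_k$ hold. To verify (1), it suffices to show that the squared violations sum to at most $\Delta^2k$.

**Theorem 3.1** *Let $n\ge2$ and $\kappa=\Delta^2\delta^{-(n+5)/2}$. The following hold for all sufficiently small $\delta$.*

*(a) There is $C=C(n,M,R)$ such that, if $\kappa\le L/C$, every $\Delta$-run with $\|x^k\|\le R$ is finite and satisfies*

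$$N\le e^{C(1+\kappa)}\max\big(k_0,\delta^{-(n+1)/2}\big).$$

*(b) There is $C=C(n)$ such that, if $\Delta\le\delta$, problem (9) has a $\Delta$-run with $k_0=1$, $\|x^k\|\le2$ and*

$$N\ge C^{-1}e^{\kappa/C}\delta^{-(n+1)/2}.$$

*If $\kappa\ge CL$, it has an infinite such run.*

**Proof**: (a) Apply Lemma 2.3(b) to any finite initial segment of the run, with

$$X_k=\{x^k\},\qquad \ell_k=\psi_k/M,\qquad \eta=\delta/(3M).$$

By (4) and (6), we may take $\theta=36M^2\Delta^2/\delta^2$ and $v=\omega\eta^{(n+1)/2}$. Then $q\le C\kappa$. The condition on $\eta$ holds when $\kappa/L$ and $\delta$ are small enough.

(b) We sweep two separate regions in turn. Each sweep adds so many rows that the cuts in the other region can be ignored.

Choose finite sets $V_1,V_2\subset S_+$ within angle $\pi/12$ of $e_1$ and $e_2$, respectively, each with pairwise distances at least $2\sqrt\delta$. A packing argument allows $|V_1|=|V_2|\ge\delta^{-(n-1)/2}/C$. Distinct directions satisfy

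$$
\nu^T\nu'\le1-2\delta\ \text{ within one set},\qquad \nu^T\nu'\le\tfrac12\ \text{ across the two sets}.\tag{10}
$$

A *site* of $V_j$ is a point $\rho\nu$ with $\nu\in V_j$ and $\rho=2-2\delta l$, where $l$ is an integer with $0\le l<\lfloor1/(2\delta)\rfloor$. Each set has the same number $W\ge\delta^{-(n+1)/2}/C$ of sites. A *sweep* visits all sites of one set in order of nonincreasing $\rho$.

Start with the row $(e_1,2)$, which no site violates, and sweep $V_1,V_2,V_1,\dots$ in turn. Put $\theta=\Delta^2/(8\delta^2)$. On reaching a site $\rho\nu$ at iteration $k$, stay there for $\lceil\theta k\rceil$ iterations. In each of them, append a new row $(\nu,r)$ with $\rho-2\delta<r<\rho-\delta$. This row belongs to $T$, and its violation lies between $\delta$ and $2\delta$.

Each sweep adds at least $W$ rows and multiplies the number of rows by at least $(1+\theta)^W$. During a stay that began at iteration $k$, the appended rows fall into four groups.

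1. Rows from the present stay number fewer than $\theta k$. Their squared violations sum to at most $4\delta^2\theta k=\Delta^2k/2$.
2. A row $(\nu',r)$ from an earlier site $\rho'\nu'$ of the present sweep is satisfied. If $\rho<\rho'$, then $\rho\le\rho'-2\delta<r$. If $\rho=\rho'$, then (10) gives $\rho\nu^T\nu'\le\rho-2\delta<r$.
3. Rows from sweeps of the other set are satisfied, since $\rho\nu^T\nu'\le1$ by (10).
4. Rows from earlier sweeps of the present set were all appended before the preceding sweep began. They number at most $k(1+\theta)^{-W}$, and each is violated by at most $1$.

The fourth group is empty during the first two sweeps. These sweeps therefore form a $\Delta$-run with $N\ge W(1+\theta)^W$. Since $\theta\le1$, we have $(1+\theta)^W\ge2^{\theta W}\ge e^{\kappa/C}$, which proves the finite bound.

If $\kappa$ is at least a large multiple of $L$, then $(1+\theta)^W\ge2\delta^{-(n+5)/2}\ge2/\Delta^2$. The fourth group then contributes at most $\Delta^2k/2$, and the sweeps continue forever. ∎

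For $k_0=1$, Theorem 3.1 separates three regimes. The worst run has length of order $\delta^{-(n+1)/2}$ for bounded $\kappa$. The length is multiplied by $e^{\Theta(\kappa)}$ as $\kappa$ grows, and it becomes infinite when $\kappa$ reaches order $L$.

We next remove the relaxation in the choice of the cut.

**Theorem 3.2** *Let $n\ge2$, let $\delta$ be sufficiently small, and require $t_{k+1}$ to maximize $\psi(\cdot,x^k)$.*

*(a) Under Slater's condition, there is $C=C(n,M,R,\sigma,\|z\|)$ such that, if $\Delta\le\delta^{(n+3)/4}/C$, every $\Delta$-run with $\|x^k\|\le R$ satisfies $N\le2k_0+C\delta^{-(n-1)/2}$.*

*(b) There is $C=C(n)$ such that, if $\Delta\ge C\delta^{(n+3)/4}$, problem (9) has an infinite $\Delta$-run with $k_0=1$ and $\|x^k\|\le2$.*

**Proof**: (a) We may assume $R\ge\max(1,\|z\|)$ and consider a finite initial segment. Let $K$ be the intersection of the feasible set with $RB$. Put $s_k=\psi_k(x^k)$, so that $\delta<s_k\le2MR$. Since $s_k$ is the largest violation, $(\sigma x^k+s_kz)/(\sigma+s_k)\in K$. Hence $\operatorname{dist}(x^k,K)\le2Rs_k/\sigma$.

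For $s=\delta,2\delta,4\delta,\dots$ below $2MR$, let $I_s=\{k:s<s_k\le2s\}$. For $k\in I_s$, take $\ell_k=\psi_k/(MR)$ and $\eta=s/(3MR)$. The caps $x^k+\Gamma_k$ lie in $K+(1+4Rs/\sigma)B$. By (7), they miss $K+B$. Thus they lie in a shell of volume at most $Cs$.

If the caps of $i<k$ meet, then $\psi_i(x^k)\ge2s/3$ by (7). By (4), no point lies in more than $1+9M^2\Delta^2N/s^2$ caps. Now (6) gives

$$|I_s|\le Cs^{-(n-1)/2}(1+\Delta^2N/s^2).$$

Summing over $s$,

$$N-k_0+1\le C\delta^{-(n-1)/2}+C\Delta^2\delta^{-(n+3)/2}N.$$

The hypothesis on $\Delta$ makes the last term at most $N/2$.

(b) Choose $J\ge\delta^{-(n-1)/2}/C$ infinite subsets of $S_+$ at mutual distance at least $2\sqrt\delta$. Start with the row $(e_1,2)$ and visit the subsets cyclically. At each visit, pick an unused $\nu$ in the subset and set $x^k=(1+2\delta)\nu$. The most violated row is $(\nu,1)$, with violation $2\delta$.

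Rows from the other subsets are satisfied, since $(1+2\delta)(1-2\delta)\le1$. The squared violations therefore sum to at most $4\delta^2k/J\le\Delta^2k$. ∎

# 4 The Positive Definite Case

When $Q\succ0$, the monotonicity of $D_k$ eventually confines the iterates to a thin neighborhood of one level surface. For an arbitrary initial list, this has exactly the effect of removing one variable from Theorem 3.1.

**Theorem 4.1** *(a) Fix a problem with $n\ge2$, $Q\succ0$ and a Slater point. There is $C$ such that, for all sufficiently small $\delta$ and all $\Delta\le\delta^{(n+4)/4}\sqrt L/C$, every $\Delta$-run is finite, whatever the initial list.*

*(b) For each $n\ge3$, there are a constant $C$ and a problem with $Q=I$, $c=0$ and a Slater point with the following property. For all sufficiently small $\delta$ and $C\delta^{(n+4)/4}\sqrt L\le\Delta\le\delta$, it has an infinite $\Delta$-run with $k_0=\lceil18/\Delta^2\rceil$.*

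**Proof**: (a) Suppose that a run is infinite. By Lemma 2.1 and (3), the iterates are bounded and $D_k$ converges. After passing to a tail, we may assume

$$|P(x^k)-P(x^i)|\le2\Delta\quad\text{for all }i,k.\tag{11}$$

After moving $z$ slightly, we may assume that a ball $z+\rho B$ with $\rho>0$ is feasible. Define $h_i(x)=\nabla P(x^i)^T(x-x^i)$. Convexity with (11), and (5) applied on this ball, give

$$
h_i(x^k)\le2\Delta,\qquad h_i(z)\ge\rho\|\nabla P(x^i)\|-C\Delta.\tag{12}
$$

Let $A$ be a large constant depending only on the problem.

*Case 1: $\|\nabla P(x^i)\|\ge A\Delta/\delta$ for every $i$.* For large $A$, (12) gives $h_i(z)\ge\rho\|\nabla P(x^i)\|/2$. We tilt each cut so that it passes through $z$:

$$
\tilde\psi_i=\psi_i+\tau_ih_i,\qquad \tau_i=-\psi_i(z)/h_i(z).
$$

Then $0\le\tau_i\le C/\|\nabla P(x^i)\|$, with $C$ independent of $A$. Consequently $\|\nabla\tilde\psi_i\|\le M':=M+C$. Also $\tilde\psi_i(z)=0$ and $\tilde\psi_i(x^i)>\delta$. For large $A$, (12) yields

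$$\tilde\psi_i(x^k)\le\psi_i(x^k)+2C\delta/A\le\psi_i(x^k)+\delta/12.\tag{13}$$

We apply Lemma 2.3 to the segments

$$X_k=\{z+s(x^k-z):1\le s\le2\},\qquad \ell_k=\tilde\psi_k/M',\qquad \eta=\delta/(3M').$$

Since $\tilde\psi_i(z+s(x^k-z))=s\tilde\psi_i(x^k)$, condition (C1) holds. If $\max_{X_k}\ell_i\ge\eta$, then $\tilde\psi_i(x^k)\ge\delta/6$, and so $\psi_i(x^k)\ge\delta/12$ by (13). By (4), condition (C2) holds with $\theta=576M^2\Delta^2/\delta^2$.

The segment $X_k$ has length at least $\rho$, because $x^k$ is infeasible. The orthogonal projection of $\Gamma_k$ along this segment has $(n-1)$-dimensional volume at least $\operatorname{vol}\Gamma_k/\operatorname{diam}\Gamma_k$. By (6), condition (C3) holds with $v=\eta^{n/2}/C$.

Thus $q\le C\Delta^2\delta^{-(n+4)/2}$, which is a small multiple of $L$ under our hypothesis. Lemma 2.3(b) bounds the length of the run, a contradiction.

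*Case 2: $\|\nabla P(x^i)\|<A\Delta/\delta$ for some $i$.* Let $x^\circ$ be the unconstrained minimizer of $P$. Strong convexity and (11) give $\|x^k-x^\circ\|^2\le C(\Delta+\Delta^2/\delta^2)$ for every $k$. Since $\Delta\le\delta^{3/2}\sqrt L$, all iterates lie within $\delta^{2/5}$ of $x^\circ$ when $\delta$ is small.

Apply Lemma 2.3(a) with $R=1$ and

$$
X_k=\{\delta^{-2/5}(x^k-x^\circ)\},\qquad \ell_k(w)=\frac{\psi_k(x^\circ+\delta^{2/5}w)}{M\delta^{2/5}},\qquad\eta=\frac{\delta^{3/5}}{3M}.
$$

We may take $\theta=36M^2\Delta^2/\delta^2\le C\delta^{n/2}L$ and $v=\omega\eta^{(n+1)/2}$. Then $q\le CL\delta^{(2n-3)/10}$, which tends to zero with $\delta$. Part (a) of the lemma again bounds the length of the run.

(b) Write $x=(x_0,u)$ with $u\in\mathbb R^{n-1}$. Minimize $\frac12\|x\|^2$ subject to $x_0\ge5$ and the constraints of (9) on $u$. The point $(6,0)$ is a Slater point. The initial list consists of the row $x_0\ge5$, followed by $k_0-1$ distinct rows $(\nu,2)$.

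Let $u^k$ follow the sweeps of Theorem 3.1(b) in dimension $n-1$, with tolerance $\Delta/\sqrt2$. That construction works from any starting value of $k$, and no site violates a row $(\nu,2)$. By the hypothesis on $\Delta$, the sweeps continue forever. Put

$$x^k_0=\sqrt{9-\|u^k\|^2}\ge\sqrt5.$$

The first row is violated by less than $3$. The squared violations therefore sum to at most $9+\Delta^2k/2\le\Delta^2k$, which proves (1).

Give the last row $(\nu,r)$ the multiplier $1$, the first row the multiplier $(9+r)/5$, and all others zero. Since $(9+r)/5\le11/5<\sqrt5$, we have $F_k^Ty^k\le x^k$. Also $b_k^Ty^k=9=\|x^k\|^2$, so the gap is zero and $D_k=9/2$. ∎

This example starts with many rows. From a single row, the method can finish before test (1) becomes weak, and a tolerance independent of $n$ suffices.

**Theorem 4.2** *(a) Suppose that $Q\succeq\lambda I$ with $\lambda>0$ and that Slater's condition holds. There is $C$, depending on $\lambda,\sigma,M,\|Q\|,\|c\|,\|z\|$ but not on $n$, such that for $\delta\le1$ and $\Delta\le\delta^3/C$, every $\Delta$-run with $k_0=1$ has $N\le C/\delta^2$.*

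*(b) For each $\delta\le1/5$, there is a problem with $n=\lceil\delta^{-2}\rceil+1$, $Q=I$, $c=0$, $M=5$, $\|z\|=6$ and $\sigma=1$ that has an infinite $\Delta$-run with $k_0=1$ for every $\Delta\ge4\delta^3$.*

**Proof**: (a) Let $k<N$ and put $\varepsilon=2M\Delta\sqrt{k+1}$. By (1), the vector of violations at $x^{k+1}$ has norm at most $\varepsilon$. In particular, $\|x^{k+1}-x^k\|\ge(\delta-\varepsilon)/M$. Lemma 2.1 with $w=x^{k+1}$ gives

$$P(x^{k+1})-P(x^k)\ge\tfrac\lambda2\|x^{k+1}-x^k\|^2-C\varepsilon .$$

Hence there is $C_1$ such that this increment is at least $\delta^2/C_1$ whenever $\varepsilon\le\delta^2/C_1$.

By Lemma 2.1, all values $P(x^k)$ lie in an interval of length $C_2$. Put $N_0=\lfloor C_1C_2/\delta^2\rfloor+2$. For large $C$, the hypothesis gives $2M\Delta\sqrt{N_0}\le\delta^2/C_1$. If $N\ge N_0$, the first $N_0-1$ increments would sum to more than $C_2$. Thus $N<N_0$.

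(b) Put $m=\lceil\delta^{-2}\rceil$ and $g_i=1+2i\delta^2$, so that $1<g_i<4$ for $1\le i\le m$. Let $\xi\in(4,5)$ solve $\xi(5-\xi)=8\delta^2$. Then $5-\xi\le2\delta^2$. With variables $x_0,\dots,x_m\ge0$, minimize $\frac12\|x\|^2$ subject to

$$x_0+x_i\ge g_i\qquad(1\le i\le m),\tag{14}$$

$$x_0\ge5,\tag{15}$$

$$x_0-x_i-x_j\ge\xi-2\delta\qquad(1\le i<j\le m).\tag{16}$$

Let $T$ be the product of this finite list with $[0,1]$, so that each constraint has infinitely many indices. We may take $z=6e_0$, and again $\|b_k\|^2\ge k$.

For $k=1,\dots,m$, let the list consist of the first $k$ rows of (14), and solve the subproblem exactly. The optimality conditions give $x_i=y_i=(g_i-x_0)_+$ for $1\le i\le k$, $x_i=0$ for $i>k$, and

$$x_0=\sum_{i=1}^k(g_i-x_0)_+.$$

In particular $x_0>1/2$. The last multiplier $h=g_k-x_0$ is positive and satisfies

$$\tfrac12<x_0\le\sum_{j\ge0}(h-2j\delta^2)_+\le h+\frac{h^2}{4\delta^2}.$$

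This forces $h>\delta$. For $k<m$, the next row of (14) is therefore violated by more than $\delta$, and we append it. For $k=m$, we append (15). In these iterations $D_k$ is the optimal value of the subproblem. It is nondecreasing, and it is at most $8$ because $4e_0$ satisfies (14).

From $k=m+1$ onward, cycle through the $J=m(m-1)/2\ge\delta^{-4}/3$ pairs $\{i,j\}$. Set

$$x^k=\xi e_0+2\delta(e_i+e_j)$$

and append a new copy of the corresponding row (16), which is violated by $2\delta$. This point satisfies (14) and the rows (16) of all other pairs. Since $k\ge\delta^{-2}$, its squared violations sum to at most

$$(5-\xi)^2+4\delta^2k/J\le4\delta^4+12\delta^6k\le16\delta^6k\le\Delta^2k.$$

It remains to choose the multipliers. At $k=m+1$, give (15) the multiplier $\xi-3\delta^3/5$. Afterwards, give the last row the multiplier $\delta^2$ and give (15) the multiplier $\xi-\delta^2(\xi+\delta)/5$. All other multipliers are zero.

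Since $\xi+\delta\ge5$, we have $F_k^Ty^k\le x^k$. Moreover $\|x^k\|^2=5\xi$ and $b_k^Ty^k=5\xi-3\delta^3$. The gap is thus $3\delta^3<\Delta$, and $D_k=5\xi/2-3\delta^3>8$ is constant. ∎

The last example shows that a single initial row does not make every tolerance $\Delta=o(\delta)$ safe, even for $Q=I$, fixed $n$ and most violated cuts.

**Proposition 4.3** *For $n\ge3$, there is $C=C(n)$ with the following property. For each sufficiently small $\delta$, some problem with $Q=I$, $c=0$, $M=2$, $\|z\|=3$ and $\sigma=1$ has an infinite $\Delta$-run with $k_0=1$ and most violated cuts, where $\Delta=C\delta^{(2n+4)/(n+6)}$.*

**Proof**: Put $\rho=\sqrt\Delta/2$, so that $\rho\to0$ and $\rho/\delta\to\infty$ as $\delta\to0$. Write $x=(x_0,u)$ and impose

$$x_0\ge2,\qquad x_0-\nu^Tu\ge2-\rho+2\delta\quad\forall\nu\in S_+\subset\mathbb R^{n-1}.$$

Take $z=(3,0)$ and start with the row $x_0\ge2$. Choose $J\ge(\rho/\delta)^{(n-2)/2}/C_1$ infinite subsets of $S_+$ at mutual distance at least $2\sqrt{\delta/\rho}$, where $C_1=C_1(n)$. Visit them cyclically, picking an unused $\nu$ and setting $x^k=(2,\rho\nu)$.

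The most violated row is $\nu$, with violation $2\delta$, and rows from other subsets are satisfied. The squared violations sum to at most $4\delta^2k/J$. For large $C$, this is at most $\Delta^2k\le\Delta^2\|b_k\|^2$.

At $k=1$, use the multiplier $2-\rho(\rho-2\delta)/2$. Afterwards, use $2-\rho$ on the first row, $\rho$ on the last row and zero elsewhere. Then $F_k^Ty^k\le x^k$, the value $D_k$ is constant, and the gap is $\rho^2+\rho(\rho-2\delta)\in[0,\Delta/2]$. ∎

# 5 Concluding Remarks

1. The stopping rule of [3] asks only for $\Delta<\delta$. With the residual tests of its implementation, this does not guarantee finitely many cuts, even under (A1), (A2) and $Q=I$. Table 1 gives the correct order of $\Delta$ in four settings.

2. The relaxations interact. By Theorems 3.1 and 3.2, accepting any $\delta$-violated cut instead of a most violated one shrinks the critical tolerance for convex objectives by a factor of order $\sqrt{\delta\log(1/\delta)}$.

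3. The failure comes from the growth of $\|b_k\|$. If the right-hand side of (1) is replaced by any sequence that is $o(\sqrt k)$, such as a constant, then (C2) holds with arbitrarily small $\theta$ on a tail of the run. Lemma 2.3(a) then shows that every bounded run is finite.

4. We have not determined the critical tolerance when $Q\succ0$, $n\ge3$ is fixed and $k_0=1$. Under Slater's condition, Theorems 4.1 and 4.2 show that a small multiple of $\delta^{\min(3,(n+4)/4)}$ is safe. Proposition 4.3 gives infinite runs, on problems depending on $\delta$, at a large multiple of $\delta^{(2n+4)/(n+6)}$.
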